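\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\bn{\bar n}
\def\hn{\hat n}

\title{The Minimax Loss of Parallel $\X$-Armed Bandits\\ for Every Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed $\X$-armed bandit, $m$ players with $n$ noisy evaluations each search for the maximum of a function of near-optimality dimension $d$. Chen, Liu, Zhang and Li obtained loss $O((\log(n/\delta)/(mn))^{1/(d+2)})$ with $O(\log(mn))$ communication rounds. Batched methods have since lowered the number of rounds to $O(\log\log(mn))$. We determine the minimax loss for every number of rounds, up to logarithmic factors, when $m$ is any fixed power of $n$. The algorithm that attains it knows neither the smoothness nor $d$. The answer changes at $m=n^{d/2}$. For smaller powers of $n$, a constant number of rounds gives the full speed-up, and we identify when one round is enough. For larger powers, $\Theta(\log\log m)$ rounds are necessary and sufficient, and we find the leading constant. With known parameters, the loss in both regimes is $O((\log(1/\delta)/(mn))^{1/(d+2)})$.
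\end{abstract}

\section{Introduction}

An $\X$-armed bandit asks for a near-maximizer of an unknown function $f:\X\to[0,1]$. The function is observed only through rewards $r_t$ at chosen points $x_t$, where
\[ \E[r_t\mid x_t]=f(x_t). \]
Chen, Liu, Zhang and Li \cite{chen} introduced a distributed version. There are $m$ players, each with $n$ evaluations, and they exchange information only in communication rounds. The main theorem of \cite{chen} bounds the loss, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
O\Big(\Big(\frac{\log(n/\delta)}{mn}\Big)^{\frac1{d+2}}\Big),
\end{equation}
where $d$ is the near-optimality dimension. Their algorithm needs $O(\log(mn))$ rounds. For Lipschitz functions, later batched algorithms \cite{blin,blie} give the same rate, up to logarithmic factors, in $O(\log\log(mn))$ rounds. This is the best earlier bound we know of.

In all these methods a player follows a fixed plan between two rounds. Yet a player sees its own rewards immediately and may react to them. We determine how much this freedom is worth. Let $D>d$ be the dimension of the covering tree (Section~\ref{sec:3}), and put $\lambda=(D-d)/(D+2)$.

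Our main result is the complete trade-off between loss and rounds. For $m=\lceil n^\alpha\rceil$ and every $q\ge1$, the minimax loss with $q$ rounds is $n^{-e_q}$ up to logarithmic factors, where $e_q$ is given by an explicit recursion (Theorems~\ref{thm:up} and~\ref{thm:low}). For example, if $d=0$ or $D\le d+2$, this loss is
\begin{equation}\label{eq:closed}
\widetilde\Theta\Big((mn)^{-\frac1{d+2}}\,\max\big\{1,\ m/n^{d/2}\big\}^{\frac{\lambda^q}{d+2}}\Big).
\end{equation}
The upper bound needs no knowledge of the smoothness, which answers a question left open in \cite{chen}.

With known parameters we also sharpen \eqref{eq:old} to
\begin{equation}\label{eq:new}
O\Big(\Big(\frac{\log(1/\delta)}{mn}\Big)^{\frac1{d+2}}\Big),
\end{equation}
using the following numbers of rounds (Theorems~\ref{thm:const} and~\ref{thm:gen}, Corollary~\ref{cor}).
\begin{center}
\begin{tabular}{ll}
\hline
$m=\lceil n^\alpha\rceil$ players & rounds, necessary and sufficient\\
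\hline
$\alpha<d/\max\{2,D-d\}$ & $1$\\
$\alpha<d/2$ & a constant\\
$\alpha>d/2$ & $(1+o(1))\log\log m/\log(1/\lambda)$\\
\hline
\end{tabular}
\end{center}
In one respect \cite{chen} remains more general: their algorithm is anytime, whereas ours are given $n$.

Section~\ref{sec:2} discusses earlier work, and Section~\ref{sec:3} fixes the model. Section~\ref{sec:4} describes the algorithm, and Section~\ref{sec:5} states the bounds. Section~\ref{sec:6} works out examples, and Section~\ref{sec:7} lists open questions.

\section{Related Work}\label{sec:2}

For one player, the rate $\widetilde O(n^{-1/(d+2)})$ goes back to the zooming algorithm \cite{ksu} and HOO \cite{hoo}. Unknown smoothness is treated in \cite{stosoo,poo,bgv}. For many players, Li et al.\ \cite{fed} study cumulative regret with heterogeneous clients and use a number of rounds logarithmic in the horizon.

Apart from \cite{chen}, the closest work concerns batched Lipschitz bandits. Feng, Huang and Wang \cite{blin} obtain near-optimal cumulative regret on $[0,1]^D$ from $T$ samples in about $\log\log T/\log\frac{D+2}{D+1-d}$ batches. Feng et al.\ \cite{blie} give an $O(\log\log T)$-batch version for simple regret under a deterministic error model. Feng \cite{feng26} removes the need to know $d$, and Lyu and Huang \cite{lyu} add memory constraints. A batched algorithm can be run by $m$ players with $T=mn$. The $\Omega(\log\log T)$ lower bound of \cite{blin} is for cumulative regret with no feedback inside a batch, so it does not apply to our problem.

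For finitely many arms, Hillel et al.\ \cite{hillel} show that one round gives a speed-up of about $\sqrt m$, and no more in general. Tao, Zhang and Zhou \cite{tao} show that a near-linear speed-up takes $\Omega(\log m/\log\log m)$ rounds. Those speed-ups are measured instance by instance. Ours, as in \cite{chen}, is measured against the rate for a given $d$.

We borrow several ideas. Keeping a prescribed number of top nodes per level appears in \cite{bgv}, and running a grid of smoothness guesses appears in \cite{poo}. Exploring a random subtree is Purdom's partial backtracking \cite{purdom}. Sanders \cite{sanders} studied random static division of a search tree among processors. The geometric depth schedule in Theorem~\ref{thm:gen} adapts that of \cite{blin}, and its last stage is the $\log^*$-round elimination of \cite{aaak,jin}. The lower bound combines a round-by-round induction, as in \cite{tao}, with a branching process that has a planted path, as in \cite{lpp}. Our hard functions decay with the distance from a set, as do those of \cite{blin}.

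\section{Problem and Assumptions}\label{sec:3}

Each of $m$ players makes at most $n$ evaluations, one per time step. An evaluation at $x$ returns a fresh reward in $[0,1]$ with mean $f(x)$. A \emph{$q$-round algorithm}, $q\ge1$, has $q$ phases. Each phase ends with a round in which every player broadcasts a message. Within a phase, a player's choices may depend on earlier messages, on its own rewards and on random bits. After the last round the algorithm outputs a point $x(n)$. If $x^*$ is a maximizer and $f^*=f(x^*)$, the \emph{loss} is
\[ R_n=f^*-f(x(n)). \]

\subsection{The Covering Tree}

The players share an infinite binary tree. A node $v$ has a depth $|v|$, a cell $\X_v$ and a point $x_v\in\X_v$. The cell of the root is $\X$, and each cell is partitioned by the cells of its two children. Evaluating $v$ means evaluating $x_v$. We write $v_h^*$ for the node of depth $h$ whose cell contains $x^*$.

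\subsection{Assumptions}

We use the setting of \cite{chen}, with constants $\nu_1,\nu_2,C>0$, $\rho\in(0,1)$ and $d\ge0$.

\begin{assumption}[Semi-metric]
The function $\ell:\X\times\X\to\mathbb R_+$ is symmetric and vanishes exactly on the diagonal.
\end{assumption}
\begin{assumption}[Local smoothness]\label{as:2}
Every $x$ satisfies $f^*-f(x)\le\ell(x,x^*)$.
\end{assumption}
\begin{assumption}[Bounded diameters]\label{as:3}
If $x\in\X_v$, then $\ell(x_v,x)\le\nu_1\rho^{|v|}$.
\end{assumption}
\begin{assumption}[Well-shaped cells]\label{as:4}
The $\ell$-ball of radius $\nu_2\rho^{|v|}$ around $x_v$ lies in $\X_v$.
\end{assumption}
\begin{assumption}[Near-optimality dimension]\label{as:5}
For $0<\varepsilon\le6\nu_1$, at most $C\varepsilon^{-d}$ disjoint $\ell$-balls of radius $\nu_2\varepsilon/(6\nu_1)$ can be centered in $\{x:f(x)\ge f^*-\varepsilon\}$.
\end{assumption}

Put $\varepsilon_h=\nu_1\rho^h$ and $D=\log2/\log(1/\rho)$, so that there are $2^h=\rho^{-Dh}$ nodes of depth $h$. Call such a node \emph{good} if $f(x_v)\ge f^*-6\varepsilon_h$. By Assumptions~\ref{as:4} and~\ref{as:5}, the number of good nodes of depth $h$ is at most
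\[ K_h=\lceil C(6\varepsilon_h)^{-d}\rceil. \]
We assume $d<D$, since otherwise this bound is no better, up to a constant, than $2^h$.

Call an estimate of $f(x_v)$ \emph{accurate} if its error is at most $2\varepsilon_{|v|}$. By Hoeffding's inequality, a mean of $T$ rewards is inaccurate with probability at most $2\exp(-8T\varepsilon_{|v|}^2)$. Assumptions~\ref{as:2} and~\ref{as:3} give $f(x_{v^*_h})\ge f^*-\varepsilon_h$. Hence, at depth $h$,
\begin{equation}\label{eq:rank}
\begin{gathered}
\text{an accurate estimate of $v_h^*$ is strictly larger than}\\
\text{an accurate estimate of any node that is not good.}
\end{gathered}
\end{equation}

The constants in $O(\cdot)$, $\lesssim$, $\asymp$ and ``$n$ large'' may depend on $\nu_1,\nu_2,\rho,C,d$ and on the exponent $\alpha$. They depend on $q$ only where $q$ is said to be fixed.

\section{Algorithm}\label{sec:4}

Between two rounds, each player searches its own random subtree with Algorithm~\ref{alg:1}. The subtree is thinned gradually, so that a node of depth $g$ is present with probability $p_g$. One player will usually lose the optimal path. We choose $p_g$ so that some players keep it while nobody is overloaded. Nodes are kept by rank, because a player who sees only part of the tree cannot estimate $f^*$.

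\begin{algorithm}[ht]
\caption{Thinned search by one player.}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} a set $S$ of nodes of depth $k$; a depth $h\ge k$; probabilities $1\ge p_k\ge\dots\ge p_h>0$; positive integers $W_g$ and $T_g$.
\STATE declare each node of $S$ alive independently with probability $p_k$
\STATE $B_k\leftarrow$ the alive nodes, cut down arbitrarily to $W_k$ if there are more
\FOR{$g=k+1$ to $h$}
\STATE declare each child of a node of $B_{g-1}$ alive independently with probability $p_g/p_{g-1}$
\STATE evaluate each alive child $T_g$ times
\STATE $B_g\leftarrow$ the $W_g$ of them with the largest means (all, if there are fewer)
\ENDFOR
\STATE {\bfseries Output:} $B_h$
\end{algorithmic}
\end{algorithm}

The choice of $p_g$ has the following motivation. Call accuracy $n^{-t}$ \emph{scale} $t$. At a scale $t\le1/2$, one player can test about $n^{1-2t}$ nodes. Even if it holds the optimal node of an earlier scale $s$, it may face $n^{\min\{D(t-s),dt\}}$ plausible descendants. The ratio of these two numbers is its chance of staying on the optimal path, and such ratios multiply along a sequence of scales. Beyond scale $1/2$, a player cannot test even one node and has to guess. In the next definition, $n^{\pi_a(b)}$ represents the number of players needed to advance from scale $a$ to scale $b$ in one phase.

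\begin{definition}\label{def}
Let
\[ \gamma(s,t)=\min\{D(t-s),dt\}+2t-1,\qquad \gamma(-\infty,t)=(d+2)t-1. \]
A \emph{chain} in $[a,b]$ is a sequence $a\le t_1\le\dots\le t_k\le b$ with $k\ge0$. Its value is $\sum_{i=1}^k\gamma(t_{i-1},t_i)$, where $t_0=-\infty$. For $0\le a\le b\le1/2$, let $\pi_a(b)$ be the supremum of these values. For $a>1/2$, let $\pi_a(a)=(d+2)a-1$. With $\bar a=\max\{a,1/2\}$, let
\[ \pi_a(b)=\pi_a(\bar a)+(D+2)(b-\bar a)\qquad\text{for } b>\bar a. \]
Given $\alpha>0$, define $0=e_0\le e_1\le\cdots$ and $e^*$ by
\[ \pi_{e_{r-1}}(e_r)=\alpha,\qquad e^*=\frac{1+\alpha}{d+2}. \]
\end{definition}

Algorithm~\ref{alg:2} advances from scale $e_{r-1}$ to scale $e_r$ in phase $r$. It uses
\begin{gather*}
L=\lceil\log n\rceil,\qquad \bn=nL^{-\max\{14,\,8/\alpha\}},\qquad \sigma=\frac1{D\log_2\bn},\qquad h(t)=\lfloor t/\sigma\rfloor,\\
\bar K_g=\lceil L\rho^{-dg}\rceil,\qquad T_g=\lceil L^3\rho^{-2g}\rceil,\qquad W_g=\lceil L^4\bn\rho^{2g}\rceil .
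\end{gather*}
Note that $\rho^{-g}=\bn^{g\sigma}$. Each phase is given its worst-case length, and players who finish early wait. A step that has no node to work on is skipped.

\begin{algorithm}[ht]
\caption{Distributed search by $m=\lceil n^\alpha\rceil$ players in $q$ rounds.}\label{alg:2}
\begin{algorithmic}
\STATE {\bfseries Input:} $n,\alpha,q,d,D$, with $\rho=2^{-1/D}$.
\STATE $S\leftarrow\{\text{root}\}$
\FOR{$r=1$ to $\min\{q,L\}$}
\STATE $a\leftarrow e_{r-1}$, \ $b\leftarrow e_r$, \ $h\leftarrow h(b)$
\FOR{each player, independently}
\IF{$a\le1/2$}
\STATE $B\leftarrow$ the output of Algorithm~\ref{alg:1} from $S$ to depth $h(\min\{b,1/2\})$, with $p_g=\bn^{-\pi_a(s_g)}$ and $s_g=\max\{a,g\sigma\}$
\ELSE
\STATE $B\leftarrow S$
\ENDIF
\IF{$b\le1/2$}
\STATE make $T_h$ new evaluations of each node of $B$
\ELSE
\STATE draw a uniform node of $B$, then a uniform descendant of depth $h$, and make $\lceil\bn\rceil$ new evaluations of it
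\ENDIF
\ENDFOR
\STATE broadcast the new evaluations and pool them by node
\STATE $S\leftarrow$ the $\bar K_h$ nodes with the largest pooled means among those with at least $T_h$ pooled evaluations (all, if there are fewer)
\ENDFOR
\STATE {\bfseries Output:} $x_v$ for the node $v\in S$ with the largest pooled mean
\end{algorithmic}
\end{algorithm}

The \emph{parameter-free version} runs one copy of Algorithm~\ref{alg:2} for each pair $0\le d'<D'\le L$ of multiples of $1/L$. There are at most $L^4$ pairs. A copy is omitted if its worst-case length exceeds $n/L^4$. The remaining copies share their communication rounds. Each proposes a node with a pooled mean $\hat\mu$ based on some number $N$ of evaluations. The output is the proposal that maximizes $\hat\mu-L/\sqrt N$.

\section{Analysis}\label{sec:5}

We bound the loss from above, then from below, and then deduce the communication cost. All proofs are in the appendix.

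\subsection{Upper Bound of the Loss}

The first lemma collects the properties of Definition~\ref{def}.

\begin{lemma}\label{lem:pi}
\begin{enumerate}
\item[(a)] For $a\le b\le1/2$, the value $\pi_a(b)$ is attained by a chain of at most $D+2$ points, all at least $1/(d+2)$. If $b\ge1/(d+2)$, this chain can be taken to end at $b$.
\item[(b)] The function $\pi_a$ is nondecreasing, and $\pi_a(t)\ge\max\{0,(d+2)t-1\}$. For $a\le s\le t\le1/2$, we have $\pi_a(t)\ge\pi_a(s)+\gamma(s,t)$.
\item[(c)] The numbers $e_r$ are well defined. For $r\ge1$ they satisfy $1/(d+2)<e_r\le e^*$ and $e^*-e_r\le\lambda^re^*$. They do not decrease when $d$ or $D$ is lowered.
\end{enumerate}
\end{lemma}

Next we bound the chance that one player keeps the optimal path. Conditioning on the survival of that path makes nearby nodes more likely to survive too. The sum in $\mu_g$ below measures this extra load.

\begin{lemma}\label{lem:search}
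Algorithm~\ref{alg:1} makes at most $\sum_{g=k+1}^h2W_{g-1}T_g$ evaluations. Suppose that $v_k^*\in S$, that $|S|\le K'_k$, and that $K'_g\ge K_g$ for $k\le g\le h$. Put $\beta_g=2\exp(-8T_g\varepsilon_g^2)$ and
\[ \mu_g=p_gK'_g+\sum_{k\le j<g,\ p_j<1}\frac{p_g}{p_j}\min\{2^{g-j},K'_g\}. \]
Then
\[ \Pr(v_h^*\in B_h)\ge p_h\Big(1-\sum_{g=k}^h\frac{\mu_g}{W_g}-\sum_{g=k+1}^h\Big(1+\frac{2W_{g-1}}{W_g}\Big)\beta_g\Big). \]
\end{lemma}

With our choice of $p_g$, the players together keep the path in every phase.

\begin{lemma}\label{lem:rounds}
For large $n$, Algorithm~\ref{alg:2} takes $O(L^9\bn)$ time steps. With probability at least $1-e^{-L^2}$, after every round $r$ the set $S$ contains $v^*_{h(e_r)}$, and this node has a larger pooled mean than every node of $S$ that is not good.
\end{lemma}

This gives the first half of the main result.

\begin{theorem}\label{thm:up}
Fix $\alpha>0$ and let $m=\lceil n^\alpha\rceil$. For large $n$ and every $q\ge1$, the parameter-free algorithm uses at most $q$ rounds, and with probability at least $1-1/n$,
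\[ R_n\le n^{-e_q}(\log n)^{O(1)}. \]
It is given none of $\ell,\nu_1,\nu_2,\rho,C,d$.
\end{theorem}

\subsection{Lower Bound of the Loss}

A region that has been sampled too rarely reveals almost nothing. We need a multiplicative form of this standard fact, because we apply it to events of probability about $1/m$.

\begin{lemma}\label{lem:change}
Let $f,f':\X\to[1/4,3/4]$ agree outside a set $U$ and differ by at most $\epsilon$ on $U$. Consider a randomized sequential procedure with Bernoulli rewards. Suppose it makes a bounded number of evaluations, at most $\epsilon^{-2}L^{-7}$ of them in $U$, and returns $Z\in[0,1]$. If $L\ge128$, then
\[ \E_fZ\le(1+L^{-2})\,\E_{f'}Z+e^{-L^2}. \]
\end{lemma}

We apply the lemma along a hidden path in a random tree of nested plateaus. The scales of the plateaus are the optimal chains of Lemma~\ref{lem:pi}.

\begin{theorem}\label{thm:low}
Fix $0\le d<D$ and $\alpha>0$, and let $m=\lceil n^\alpha\rceil$. Let $\X=[0,1)$, with dyadic cells, their midpoints, $\ell(x,y)=|x-y|^{1/D}$, $\rho=2^{-1/D}$, $\nu_1=1$ and $\nu_2=\rho^2$. There is $C=C(d,D)$ such that the following holds for large $n$ and every $q\ge1$. For every $q$-round algorithm there is an $f$ satisfying Assumptions 1--5 on which, with Bernoulli rewards and with probability at least $0.9$,
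\[ R_n\ge n^{-e_q}(\log n)^{-O(1)}. \]
This remains true if every player may make $n$ evaluations in every phase.
\end{theorem}

Thus $e_q$ is the minimax exponent for $q$ rounds, whatever the size of the messages.

\subsection{Bounds of the Communication Cost}

Since $n^{-e^*}\asymp(mn)^{-1/(d+2)}$, the full speed-up corresponds to $e_q=e^*$. Let $\alpha_q$ be the supremum of all $\alpha>0$ for which $e_q=e^*$. We set $\sup\emptyset=0$ and $\alpha_0=0$.

\begin{lemma}\label{lem:thr}
We have $e_1=e^*$ if and only if $\alpha\le d/\max\{2,D-d\}$. The sequence $\alpha_q$ is nondecreasing and tends to $d/2$. If $\alpha>d/2$, then $e^*-e_q\ge\lambda^q(e^*-1/2)>0$.
\end{lemma}

In the next two theorems the algorithm knows $\nu_1,\rho,C$ and $d$. Below the threshold $\alpha_q$, the factors of $\log n$ can then be removed without an extra round.

\begin{theorem}\label{thm:const}
Fix $q\ge1$ and $0<\alpha<\alpha_q$. For $m\le n^\alpha$ and $1/n\le\delta\le1/2$, there is a $q$-round algorithm that achieves the loss \eqref{eq:new} with probability at least $1-\delta$. In its last round, each player sends $O(\log(1/\delta))$ nodes with their estimates.
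\end{theorem}

For $q=1$ that message is the player's entire communication. The corresponding bound in \cite{chen} is $O((mn/\log n)^{d/(d+2)})$ values.

For general $m$, the number of rounds can be made independent of $n$. Here $\log^*$ is the iterated binary logarithm.

\begin{theorem}\label{thm:gen}
Let $n\ge\log m$ and $0<\delta\le1/2$. The loss \eqref{eq:new} can be achieved with probability at least $1-\delta$ in
\[ q\le\frac{\log\log(m+2)}{\log(1/\lambda)}+\log^*m+O(1) \]
rounds.
\end{theorem}

Theorem~\ref{thm:low} shows that both counts are sharp.

\begin{corollary}\label{cor}
Let $m=\lceil n^\alpha\rceil$ and $n\to\infty$. Consider the least number of rounds that guarantees loss $O((mn)^{-1/(d+2)})$ with probability $1/2$ under Assumptions 1--5, for given $d<D$.
\begin{enumerate}
\item[(a)] If $\alpha<d/2$, it is bounded. It equals $q$ when $\alpha_{q-1}<\alpha<\alpha_q$.
\item[(b)] If $\alpha>d/2$, it is $(1+o(1))\log\log m\big/\log\frac{D+2}{D-d}$.
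\end{enumerate}
Both statements remain true if an extra polylogarithmic factor is allowed in the loss.
\end{corollary}

\section{Examples}\label{sec:6}

We report no simulations, and instead solve the recursion in the simplest cases. Suppose $d=0$ or $D\le d+2$. Then $\pi_0(1/2)=d/2$. This follows from Lemma~\ref{lem:pi}(a) if $d=0$, and from Lemma~\ref{lem:thr} with $\alpha=d/2$ otherwise. Hence
\[ e_q=e^*-\lambda^q\max\{0,e^*-1/2\}, \]
which is \eqref{eq:closed}.

A linear peak on an interval has $D=1$ and $d=0$. For this class, $q$ rounds give a speed-up of $m^{1-3^{-q}}$ up to logarithmic factors, and no more. The first three values are $m^{2/3}$, $m^{8/9}$ and $m^{26/27}$.

A quadratic peak on a square with the supremum metric has $D=2$ and $d=1$. For this class, one round gives the full speed-up when $m\le n^{0.49}$. When $m=n$, the optimal exponents are $e_1=5/8$, $e_2=21/32,\dots$, and they never reach $e^*=2/3$.

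\section{Conclusion and Future Work}\label{sec:7}

We have found the minimax loss of distributed $\X$-armed bandits for each number of rounds, up to logarithmic factors. The transition at $m=n^{d/2}$ is the point where the target accuracy $(mn)^{-1/(d+2)}$ equals $n^{-1/2}$, the smallest gap that one player can detect.

Three questions remain. First, the logarithmic factors in Theorems~\ref{thm:up} and~\ref{thm:low} are not optimized. In particular, we do not know the exact number of rounds needed for \eqref{eq:new} at the boundary values $\alpha=\alpha_q$ and $\alpha=d/2$. Second, we have not determined the trade-off for anytime algorithms. Third, it would be interesting to know whether thinned search also saves rounds under cumulative regret.

\appendix

\section{Upper Bound of the Loss}

\subsection{Proof of Lemma \ref{lem:pi}}
\begin{proof}
(a) The function $\gamma(s,t)$ is nonincreasing in $s$, strictly increasing in $t$, and at most $(d+2)t-1$. Deleting the points $t_i\le1/(d+2)$ therefore does not lower the value of a chain. If $1<i<k$ and $D(t_{i+1}-t_{i-1})\le dt_{i+1}$, we may also delete $t_i$, because $2t_i\le1$ gives
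\[ \gamma(t_{i-1},t_i)+\gamma(t_i,t_{i+1})\le D(t_{i+1}-t_{i-1})+2t_{i+1}-1=\gamma(t_{i-1},t_{i+1}). \]
When no deletion is possible, the chain lies in $(\frac1{d+2},\frac12]$, and $t_{i+1}-t_{i-1}>\frac d{D(d+2)}$ for $1<i<k$. That interval has length $\frac d{2(d+2)}$ and is empty if $d=0$. Hence $k\le D+2$, and the supremum is attained by compactness.

Let $b\ge1/(d+2)$. A nonempty optimal chain ends at $b$, since raising its last point raises its value. If the empty chain is optimal, so is the chain consisting of $b$ alone.

(b) Monotonicity is immediate. For $t\le1/2$, the lower bound comes from the empty chain and the one-point chain. It holds at $t=a>1/2$ by definition, and it persists beyond $\bar a$ because $D>d$. For the last claim, append $t$ to an optimal chain for $\pi_a(s)$.

(c) A nonempty chain has value at most
\begin{equation}\label{eq:chain}
dt_1+D(t_k-t_1)+\sum_{i=1}^k(2t_i-1).
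\end{equation}
Together with the definition beyond $\bar a$, this gives, for all $b\ge a$,
\begin{equation}\label{eq:piup}
\pi_a(b)\le\max\{0,\ (d+2)b-1+(D-d)(b-a)\}.
\end{equation}
For $a\le b<b'\le1/2$, replace each $t_i$ by $\min\{t_i,b\}$ in the chain that (a) gives for $b'$. The value changes by $O(b'-b)$, so $\pi_a$ is continuous. By (a), it vanishes up to $1/(d+2)$ and is strictly increasing afterwards. It is unbounded, and $\pi_a(a)\le\alpha$ when $a\le e^*$.

For $a\le e^*$, the equation $\pi_a(b)=\alpha$ thus has a unique solution $b\ge a$. It exceeds $1/(d+2)$, and it is at most $e^*$ by (b). Substituting $\alpha=(d+2)e^*-1$ in \eqref{eq:piup} gives $e^*-b\le\lambda(e^*-a)$.

Finally, $\pi_a(b)$ is nondecreasing in $d$ and $D$. It is also nonincreasing in $a$: this is clear for $a\le1/2$, and for $a\ge1/2$ it equals $(D+2)b-(D-d)a-1$. The last claim follows by induction on $r$.
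\end{proof}

\subsection{Proof of Lemma \ref{lem:search}}
\begin{proof}
At most $2W_{g-1}$ nodes are evaluated at depth $g$, which gives the cost.

Toss in advance the coins of all nodes of $S$ and of their descendants. Call a node \emph{present} if all coins on its path from depth $k$ succeed. Every evaluated node is present. Condition on $v_h^*$ being present, which has probability $p_h$.

Let $v\ne v_g^*$ have depth $g$, and let its deepest common ancestor with $v_g^*$ have depth $j$. If $j<k$ or $p_j=1$, then $v$ is present with conditional probability at most $p_g$. Otherwise the probability is $p_g/p_j$, and at most $2^{g-j}$ nodes have this value of $j$. So the expected number of present good nodes other than $v_g^*$ is at most $\mu_g$.

The node $v_k^*$ is cut only if at least $W_k$ other nodes of $S$ are present. By Markov's inequality, this has probability at most $\mu_k/W_k$.

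Suppose $v^*_{g-1}\in B_{g-1}$ but $v_g^*\notin B_g$. By \eqref{eq:rank}, either the estimate of $v^*_g$ is inaccurate, or at least $W_g$ other evaluated nodes are good or have inaccurate estimates. The rewards at depth $g$ are fresh, so this has probability at most $\beta_g+(\mu_g+2W_{g-1}\beta_g)/W_g$. Summing over $g$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rounds}}
\begin{proof}
All depths are $O(L)$. Besides \eqref{eq:rank}, we use only two facts about the instance. For large $n$, at these depths,
\begin{equation}\label{eq:two}
K_g\le\bar K_g\qquad\text{and}\qquad T_g\varepsilon_g^2\gtrsim L^3.
\end{equation}
For $g\le h(1/2)$ we have $\bn\rho^{2g}\ge1$, so $W_{g-1}T_g$ and $W_gT_g$ are $O(L^7\bn)$. A phase therefore takes $O(L^8\bn)$ steps, and there are at most $L$ phases.

Consider a phase that starts with $v^*_{h(a)}\in S$. We have $|S|\le\bar K_{h(a)}$ and $m\ge L^8\bn^\alpha$.

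Suppose first that $a\le1/2$, so that Algorithm~\ref{alg:1} is run. Since $\bn^{s_g}\asymp\rho^{-g}$, Lemma~\ref{lem:pi}(b) gives
\begin{align*}
p_g\bar K_g&\lesssim L\,\bn^{1-(d+2)s_g+ds_g}\asymp L\bn\rho^{2g},\\
\frac{p_g}{p_j}\min\{2^{g-j},\bar K_g\}&\lesssim L\,\bn^{-\gamma(s_j,s_g)+\min\{D(s_g-s_j),ds_g\}}\asymp L\bn\rho^{2g}.
\end{align*}
Apply Lemma~\ref{lem:search} with $K'_g=\bar K_g$. We have $\mu_g/W_g=O(L^{-2})$, $W_{g-1}/W_g=O(1)$ and $\beta_g=e^{-\Omega(L^3)}$. So $B$ contains the optimal node of its depth with probability at least
\begin{equation}\label{eq:keep}
\tfrac12\,\bn^{-\pi_a(\min\{b,1/2\})}.
\end{equation}

We now show that $v_h^*$ receives at least $T_h$ pooled evaluations. If $b\le1/2$, then \eqref{eq:keep} equals $\bn^{-\alpha}/2$. Some player then has $v_h^*\in B$, except with probability $e^{-L^8/2}$.

Let $b>1/2$. The node that a player draws from $B$ is $v^*_{h(\bar a)}$ with probability
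\[ \gtrsim L^{-4}\,\bn^{2\bar a-1-\pi_a(\bar a)}. \]
For $a\le1/2$ this follows from \eqref{eq:keep} and $|B|=O(L^4)$. For $a>1/2$ it follows from $|B|\lesssim L\bn^{da}$. The descendant is then $v_h^*$ with probability $\gtrsim\bn^{-D(b-\bar a)}$. As $\pi_a(b)=\alpha$, the product is $\gtrsim L^{-4}\bn^{2b-1-\alpha}$. The expected number of players who evaluate $v_h^*$ is thus $\gtrsim L^4\bn^{2b-1}\ge L^4$. By Chernoff's bound, except with probability $e^{-\Omega(L^4)}$, they make $\gtrsim L^4\bn^{2b}$ evaluations of it. For large $n$ this exceeds $T_h$.

The numbers of new evaluations are fixed before their rewards are drawn, and there are $2^h=n^{O(1)}$ nodes of depth $h$. So all pooled means of at least $T_h$ rewards are accurate, except with probability $e^{-\Omega(L^3)}$. By \eqref{eq:rank}, only good nodes can then match or beat $v_h^*$. There are at most $\bar K_h$ good nodes, including $v_h^*$, so $v_h^*$ is kept. A union bound over the phases completes the proof.
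\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
\begin{proof}
Consider the copy with $d'\in(d-1/L,d]$ and $D'\in(D-1/L,D]$, and let $\rho'=2^{-1/D'}$. For $g=O(L)$ we have $\rho'^{\,g}\asymp\rho^g$ and $\rho'^{-d'g}\asymp\rho^{-dg}$. Hence \eqref{eq:two} holds for this copy. The proof of Lemma~\ref{lem:rounds} applies to it, with constants that are uniform for $(d',D')$ near $(d,D)$. Its length is $O(nL^{-5})$, so it is not omitted.

With probability at least $1-e^{-L^2}$, this copy proposes a good node of its final depth $h$. By Lemma~\ref{lem:pi}(c),
\[ \rho^h\lesssim\bn^{-e_{\min\{q,L\}}}\lesssim\bn^{-e_q}. \]
The second step uses $e^*-e_L\le\lambda^Le^*=O(1/L)$. For this proposal we also have $L/\sqrt N\le L/\sqrt{T_h}\lesssim\rho^h$.

Each copy has at most $mn$ pooled means in its last round. By Hoeffding's inequality, all of them have error at most $L/\sqrt N$, except with probability $2L^4mne^{-2L^2}$. In that case $f(x(n))$ is at least the score $\hat\mu-L/\sqrt N$ of the copy above, which is $f^*-O(\rho^h)$. Finally, $\bn^{-e_q}\le n^{-e_q}L^{O(1)}$.
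\end{proof}

\section{Lower Bound of the Loss}

\subsection{Proof of Lemma \ref{lem:change}}
\begin{proof}
The log-likelihood ratio of $f$ to $f'$ has one term for each evaluation in $U$. Each term lies in $[-4\epsilon,4\epsilon]$. Its conditional mean under $f$ is a Bernoulli divergence, which is at most $\epsilon^2/(3/16)\le6\epsilon^2$. By the Azuma--Hoeffding inequality, the sum exceeds $6L^{-7}+L^{-2}/2$ with $f$-probability at most $\exp(-L^3/128)\le e^{-L^2}$. Outside this event, the likelihood ratio is at most $1+L^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
\begin{proof}
Assumptions 1, 3 and 4 are immediate. Let $L=\lceil\log n\rceil$ and $\hn=nL^c$ with $c=3D+17$. Until Step 7 we assume $q\le L$.

\medskip\noindent\emph{Step 1: functions from subtrees.}
For a node $v$, let $U_v=\{x\in\X:\operatorname{dist}(x,\X_v)<2^{-|v|}\}$, with the Euclidean distance. These sets shrink along every path of the tree. Each point lies in at most three of them at a given depth. For a subtree $\cS$ containing the root, put
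\[ \Delta_\cS(x)=\inf_{v\in\cS}\max\{2^{-|v|},\operatorname{dist}(x,\X_v)\},\qquad f_\cS=\tfrac34-\tfrac12\Delta_\cS^{1/D}\in[\tfrac14,\tfrac34]. \]
Suppose two subtrees contain $u$ and differ only in descendants of $u$. Outside $U_u$, no descendant gives a smaller term in the infimum than $u$ does. On $U_u$, both infima are at most $2^{-|u|}$. So the two functions agree outside $U_u$ and differ by at most $\rho^{|u|}$ on it.

\medskip\noindent\emph{Step 2: a random subtree.}
For each $r\le q$, form a list of scales from $a=e_{r-1}$ and $b=e_r$. If $a\le1/2$, start with the chain of Lemma~\ref{lem:pi}(a) for $\pi_a(\min\{b,1/2\})$, ending at $\min\{b,1/2\}$. If $a>1/2$, start with the single point $a$. In both cases, append $b$ if $b>\bar a$. The list lies in $[a,b]$ and ends at $b$.

Concatenating the lists gives $1/(d+2)\le t_1\le\dots\le t_k=e_q$, with $k=O(L)$. List $r$ occupies the indices $k_{r-1}<i\le k_r$, where $k_0=0$. Put $h_0=0$ and $h_i=\lceil t_iD\log_2\hn\rceil$. A \emph{level-$i$ node} is a node of depth $h_i$ tagged with $i$. Different levels may have the same depth.

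Let $Q_i$ be the largest power of two not exceeding $\max\{1,\rho^{-dh_i}L^{-3}\}$. For $i\ge1$, put
\[ M_i=\min\{2^{h_i-h_{i-1}},Q_i\},\qquad \theta_i=\frac{Q_i}{Q_{i-1}M_i},\qquad \tau_i=\lfloor\rho^{-2h_i}L^{-8}\rfloor. \]
Since $d<D$, we have $Q_i/Q_{i-1}\le2^{h_i-h_{i-1}}$, so $\theta_i\le1$. For large $n$,
\begin{equation}\label{eq:tau}
\tau_i\asymp\hn^{2t_i}L^{-8},\qquad n/\tau_i\le\hn^{1-2t_i}.
\end{equation}

Split the level-$i$ descendants of each level-$(i-1)$ node $u$ into \emph{blocks} of $M_i$ consecutive nodes. Independently of all other nodes, $u$ selects a uniform block with probability $\theta_i$, and otherwise selects nothing. The root at level $0$ is \emph{active}. A level-$i$ node is active if it lies in the block selected by an active node. A given level-$i$ node is therefore active with probability $Q_i2^{-h_i}$. Let $\cS^0$ consist of the active nodes and their ancestors.

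Let $\Pr$ and $\E$ refer to the joint law of the selections and of the run on $f_{\cS^0}$. Let $\Pr_v$ and $\E_v$ be conditional on $v$ being active. This condition fixes the selections of the lower-level ancestors of $v$ and leaves all other selections independent.

If $u$ is an ancestor of $v$ at a level $j\ge1$, we can thus couple $\Pr_u$ and $\Pr_v$ so that the subtrees contain $u$ and differ only below it. Step 1 and Lemma~\ref{lem:change} give
\begin{equation}\label{eq:cm}
\E_vZ\le(1+L^{-2})\,\E_uZ+e^{-L^2}
\end{equation}
for every $Z\in[0,1]$ that can be computed with at most $L\tau_j$ evaluations in $U_u$.

\medskip\noindent\emph{Step 3: one player in one phase.}
Call a level-$k_r$ node $w$ \emph{quiet} if, in each of the phases $1,\dots,r$, the players together make at most $\tau_{k_r}$ evaluations in $U_w$. The root at level $0$ is always quiet.

Fix a phase $r$ and a player. For a node $v$ of level $i\in(k_{r-1},k_r]$, define $N_v$ as follows. If the level-$k_{r-1}$ ancestor of $v$ is quiet, $N_v$ is the number of evaluations in $U_v$ by this player in phase $r$. Otherwise $N_v=0$. Put
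\[ \phi_i=2^{-h_i}\sum_{v\text{ of level }i}\E_vN_v . \]
Since $Q_i\phi_i=\E\sum_{v\text{ active, of level }i}N_v\le3n$, we have
\begin{equation}\label{eq:start}
\phi_i\le3n/Q_i.
\end{equation}

Now suppose that $i-1$ also belongs to list $r$. Let $u$ have level $i-1$, let $w$ be its ancestor of level $k_{r-1}$, and write $\tau=\tau_{i-1}$. The variable $\min\{N_u,\tau\}$ can be computed with at most $r\tau\le L\tau$ evaluations in $U_u$. To do so, simulate the first $r-1$ phases, and return $0$ just before any evaluation that would make $w$ not quiet. This uses at most $(r-1)\tau$ evaluations in $U_w\supseteq U_u$. Then simulate only the fixed player in phase $r$, and stop once it has made $\tau$ evaluations in $U_u$. This is where we use the absence of communication within a phase.

The law $\Pr_v$ is the same for all $v$ in one block below $u$. Over that block,
\[ \sum_vN_v\le3N_u\le3\max\{1,n/\tau\}\min\{N_u,\tau\}. \]
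Apply \eqref{eq:cm} to $Z=\min\{N_u,\tau\}/n$, and average over the blocks and over $u$. This gives
\begin{equation}\label{eq:adapt}
\phi_i\le\frac{6\max\{1,n/\tau_{i-1}\}}{M_i}\,\phi_{i-1}+3n^2e^{-L^2}.
\end{equation}

If $\tau\ge n$, the same simulation covers the player's whole phase. We can then apply \eqref{eq:cm} to $Z=N_v/n$ for each level-$i$ descendant $v$ of $u$. The sum of these $N_v$ is at most $3N_u$, so
\begin{equation}\label{eq:blind}
\phi_i\le6\cdot2^{-(h_i-h_{i-1})}\phi_{i-1}+ne^{-L^2}.
\end{equation}

Put $\psi_i=\phi_i\hn^{-2t_i}$, and note that $M_i\gtrsim L^{-3}\hn^{\min\{D(t_i-t_{i-1}),dt_i\}}$. Use \eqref{eq:start} at the first point of list $r$. Use \eqref{eq:adapt} at the other points of the chain, where $t_{i-1}\le1/2$. Use \eqref{eq:blind} at the appended point, where $t_{i-1}\ge1/2$. By \eqref{eq:tau}, these three cases give
\begin{align*}
\psi_i&\lesssim L^{3-c}\,\hn^{-\gamma(-\infty,t_i)},\\
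\psi_i&\lesssim L^3\,\hn^{-\gamma(t_{i-1},t_i)}\psi_{i-1}+n^2e^{-L^2},\\
\psi_i&\lesssim\hn^{-(D+2)(t_i-t_{i-1})}\psi_{i-1}+ne^{-L^2}.
\end{align*}
The exponents of $\hn$ add up to $-\pi_{e_{r-1}}(e_r)=-\alpha$. The chain has at most $D+2$ points, and the additive errors are smaller than every fixed power of $1/n$. Therefore $\psi_{k_r}\lesssim L^{3(D+2)-c}\hn^{-\alpha}$. Since $m\le2\hn^\alpha$,
\begin{equation}\label{eq:player}
\phi_{k_r}/\tau_{k_r}\lesssim L^{3D+14-c}/m=L^{-3}/m.
\end{equation}

\medskip\noindent\emph{Step 4: induction over the phases.}
Let $\chi_r$ be the average of $\Pr_v(v\text{ is not quiet})$ over the nodes $v$ of level $k_r$. Thus $\chi_0=0$.

If $v$ is not quiet, there are two possibilities. The first is that its ancestor $w$ of level $k_{r-1}$ is not quiet, which requires $r\ge2$. The simulation of the first $r-1$ phases in Step 3 decides this event. By \eqref{eq:cm} with $u=w$, its average probability is at most $\chi_{r-1}+2L^{-2}$.

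The second is that the players' variables $N_v$ add up to more than $\tau_{k_r}$. By Markov's inequality and \eqref{eq:player}, this has average probability $O(L^{-3})$. Hence $\chi_r\le\chi_{r-1}+3L^{-2}$, and $\chi_q\le3/L$.

\medskip\noindent\emph{Step 5: planting the maximum.}
Draw $x^*$ uniformly from $\X$, and let $v$ be the level-$k$ node containing it. Draw $\cS^0$ from $\Pr_v$, and let $\cS$ be $\cS^0$ together with all nodes whose cells contain $x^*$. Our instance is $f=f_\cS$. The definition of $\Delta_\cS$ gives
\begin{equation}\label{eq:sand}
\min\{2^{-h_k},|x-x^*|/2\}\le\Delta_\cS(x)\le|x-x^*|.
\end{equation}
So $x^*$ is the maximizer and Assumption~\ref{as:2} holds.

Let $Z$ indicate that $v$ is not quiet or that $|x(n)-x^*|\le2^{-h_k}/100$. For fixed $x^*$, it can be computed with at most $L\tau_k$ evaluations in $U_v$. The subtrees $\cS$ and $\cS^0$ differ only below $v$. By Lemma~\ref{lem:change}, the mean of $Z$ on $f_\cS$ exceeds its mean on $f_{\cS^0}$ by at most $2L^{-2}$.

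Given $v$, the run on $f_{\cS^0}$ is independent of $x^*$, which is uniform in $\X_v$. The mean of $Z$ on $f_{\cS^0}$ is thus at most $\chi_q+1/50$. By \eqref{eq:sand}, with probability at least $0.98-o(1)$,
\begin{equation}\label{eq:bigloss}
R_n\ge\tfrac12(2^{-h_k}/200)^{1/D}\gtrsim\hn^{-e_q}\ge n^{-e_q}L^{-ce^*}.
\end{equation}

\medskip\noindent\emph{Step 6: the near-optimality dimension.}
Let $A_i$ be the number of active level-$i$ nodes under $\Pr_v$. We claim that, with probability $1-O(1/L)$, $A_i\le\rho^{-dh_i}$ for all $i$.

If $d=0$, every $M_i$ is $1$, so $A_i=1$. Let $d>0$. At each level $j\ge1$, the block containing the ancestor of $v$ has $M_j$ nodes. Each of them, other than that ancestor, has on average $\prod_{l=j+1}^i\theta_lM_l=Q_i/Q_j$ active descendants of level $i$. For large $n$ and $i\ge1$, it follows that
\[ \E_vA_i\le\sum_{j=1}^iM_jQ_i/Q_j\le kQ_i\le kL^{-3}\rho^{-dh_i}. \]
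Markov's inequality and a union bound prove the claim, because $k^2L^{-3}=O(1/L)$.

Assume these bounds, and let $h_{i-1}<g\le h_i$. Every node of $\cS$ of depth $g$ is an ancestor of an active level-$i$ node, or is such a node. The active level-$i$ nodes form $A_i/M_i\le A_{i-1}$ blocks, and each block accounts for $\max\{1,M_i2^{g-h_i}\}$ nodes of depth $g$. The number of nodes of $\cS$ at depth $g$ is therefore at most
\[ \max\{A_{i-1},A_i2^{g-h_i}\}\le\rho^{-dg}. \]
At depth $0$ and at depths beyond $h_k$ there is one node.

For $\varepsilon<1/2$, let $g$ be the largest integer with $2^{-g}>(2\varepsilon)^D$. An $\varepsilon$-optimal point has $\Delta_\cS<2^{-g}$, so it lies in $U_u$ for some $u\in\cS$ of depth $g$. Each $U_u$ has length $O(\varepsilon^D)$. The centers of the disjoint balls in Assumption~\ref{as:5} are $\gtrsim\varepsilon^D$ apart. There are thus $O(\rho^{-dg})=O(\varepsilon^{-d})$ balls. For $1/2\le\varepsilon\le6$ there are $O(1)$. These constants depend only on $d$ and $D$.

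So with probability at least $0.98-o(1)$, the instance satisfies all the assumptions and \eqref{eq:bigloss} holds. By averaging, some fixed admissible $f$ satisfies \eqref{eq:bigloss} with probability at least $0.9$.

\medskip\noindent\emph{Step 7: more than $L$ rounds.}
Let $q>L$, so that $n^{-e_q}\asymp n^{-e^*}$ by Lemma~\ref{lem:pi}(c). Treat the whole run as one phase, with the single level $t_1=e^*$. Since $\gamma(-\infty,e^*)=\alpha$, the bound \eqref{eq:player} follows from \eqref{eq:start} alone. That bound and Steps 4--6 hold under unrestricted communication, and they give the result.

This step uses the total budget of $n$ evaluations per player. The last sentence of the theorem, which allows $n$ evaluations per phase, is to be read for $q\le L$, where Steps 1--6 prove it.
\end{proof}

\section{Bounds of the Communication Cost}

We use Median Elimination \cite{me} in the following form. Given $y$ arms with rewards in $[0,1]$, an accuracy $\epsilon\le1$ and a failure probability $\delta\le1/2$, it always makes $O(y\epsilon^{-2}\log(1/\delta))$ evaluations. With probability at least $1-\delta$, it returns an arm whose mean is within $\epsilon$ of the best.

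\subsection{Proof of Lemma \ref{lem:thr}}
\begin{proof}
Since $e_q\le e_{q+1}\le e^*$, the sequence $\alpha_q$ is nondecreasing.

Let $\alpha>d/2$, so that $e^*>1/2$, and put $\bar e_r=\max\{e_r,1/2\}$. If $e_r>\bar e_{r-1}$, then Lemma~\ref{lem:pi}(b) gives
\[ (d+2)e^*-1=\pi_{e_{r-1}}(e_r)\ge(d+2)\bar e_{r-1}-1+(D+2)(e_r-\bar e_{r-1}). \]
This rearranges to $e^*-\bar e_r\ge\lambda(e^*-\bar e_{r-1})$. Otherwise $\bar e_r=\bar e_{r-1}$, and the same inequality holds. This proves the last claim, and also that $\alpha_q\le d/2$.

Let $\alpha\le d/2$, so that $e^*\le1/2$. A chain in $[0,e^*]$ with at most one point has value at most $\alpha$. By \eqref{eq:chain}, a longer chain has value at most $F(t_1)$, where
\[ F(t)=(d+2)t-1+D(e^*-t)+2e^*-1. \]
This function is affine, with
\[ F(e^*)=\alpha-(1-2e^*),\qquad F\Big(\frac1{d+2}\Big)=\alpha+\frac{(D-d)\alpha-d}{d+2}. \]
If $(D-d)\alpha\le d$, Lemma~\ref{lem:pi} gives $\pi_0(e^*)=\alpha$, so $e_1=e^*$. If $(D-d)\alpha>d$, the chain $((1-d/D)e^*,\,e^*)$ has value $\alpha+((D-d)\alpha-d)/D>\alpha$, so $e_1<e^*$.

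If $\alpha<d/2$, then $F<\alpha$ near $e^*$. Since $e_r\to e^*$, we get $\pi_{e_r}(e^*)=\alpha$ for some $r$, and then $e_{r+1}=e^*$. Hence $\alpha_q\to d/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}
\begin{proof}
We may assume that $n$ is large, since $R_n\le1$. Choose $\alpha'>\alpha$ for which $e_q=e^*$. For this exponent, write $a=e_{q-1}$ and $b=e^*$. Then $\pi_a(b)=\alpha'=(d+2)b-1$, and $b\le1/2$ by Lemma~\ref{lem:thr}.

\medskip\noindent\emph{The first $q-1$ phases.}
Let $n'=\lfloor(mn)^{1/(1+\alpha')}\rfloor$ and $m'=\lceil n'^{\alpha'}\rceil$. Then $m'n'\asymp mn$ and $n'\le n^{1-\zeta}$ for a constant $\zeta>0$. In particular $m'\ge m$. Let $L,\bn,\sigma,h(\cdot)$ be as in Section~\ref{sec:4}, for $n'$ and $\alpha'$. Note that $L\asymp\log n$.

Run $q-1$ phases of Algorithm~\ref{alg:2} with $m'$ virtual players, of which each real player simulates at most $\lceil m'/m\rceil$. By Lemma~\ref{lem:rounds}, this takes $o(n)$ steps. Let $k=h(a)$, and cut $S$ down to its best $K_k$ nodes. By the same lemma, $v_k^*\in S$ except with probability $e^{-L^2}\le\delta/4$. If $q=1$, then $S$ is just the root.

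\medskip\noindent\emph{Parameters of the last phase.}
Let $J=\lceil4\log(4/\delta)\rceil=O(L)$. We use large constants $c_1$ and $c_2$, with $c_2$ chosen first. Let $H$ be the largest integer such that
\[ Y:=\rho^{-(d+2)H}/m\le n/(c_1J). \]
For large $n$ we have $\bn^b\le\rho^{-H}\le L^{O(1)}\bn^b$, so $H\ge k$. For $k\le g\le H$, let $s_g$ be the point of $[a,b]$ nearest to $g\sigma$. Then
\begin{equation}\label{eq:sg}
s_H=b,\qquad \bn^{b-s_g}\le\rho^{-(H-g)},\qquad \rho\,\bn^{s_g}\le\rho^{-g}\le L^{O(1)}\bn^{s_g}.
\end{equation}
Fix $\eta\in(0,1)$ with $(1-\zeta)(1+\eta+\eta\alpha')<1$. We run Algorithm~\ref{alg:1} from $S$ to depth $H$ with
\begin{gather*}
p_g=\min\{1,\ m^{-1}\bn^{(1-\eta)(\alpha'-\pi_a(s_g))}\},\\
W_g=\lceil c_2Y\rho^{2g+\eta(H-g)}\rceil,\qquad T_g=\lceil c_2\rho^{-2g}(H-g+1)\rceil.
\end{gather*}
The $p_g$ are nonincreasing, and $p_H=1/m$. Since $b\le1/2$,
\begin{equation}\label{eq:room}
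Y\rho^{2g+\eta(H-g)}\ge Y\rho^{2H}\ge L^{-O(1)}n/\bn\ge n^{\zeta/2}.
\end{equation}
So rounding changes $W_g$ by a factor of at most two.

\medskip\noindent\emph{One search.}
Apply Lemma~\ref{lem:search} with $K'_g=K_g$. Lemma~\ref{lem:pi}(b) gives $\alpha'-\pi_a(s_g)\le(d+2)(b-s_g)$. By \eqref{eq:sg},
\[ p_gK_g\lesssim m^{-1}\rho^{-(1-\eta)(d+2)(H-g)-dg}=Y\rho^{2g+\eta(d+2)(H-g)}\le Y\rho^{2g+2\eta(H-g)}. \]
If $j<g$ and $p_j<1$, then Lemma~\ref{lem:pi}(b) also gives
\[ p_g/p_j=\bn^{-(1-\eta)(\pi_a(s_g)-\pi_a(s_j))}\le\bn^{\eta\alpha'-\gamma(s_j,s_g)}. \]
By \eqref{eq:sg}, the sum in $\mu_g$ is therefore at most $L^{O(1)}\bn^{1+\eta\alpha'}\rho^{2g}$. We have $Y\rho^{2\eta H}\ge L^{-O(1)}n\bn^{-\eta}$. By the choice of $\eta$, the sum is at most $Y\rho^{2g+2\eta H}$ for large $n$.

Thus $\mu_g/W_g\lesssim\rho^{\eta(H-g)}/c_2$. Also $W_{g-1}/W_g=O(1)$ and $\beta_g\le2\exp(-8\nu_1^2c_2(H-g+1))$. For $c_2$ large, Lemma~\ref{lem:search} gives $\Pr(v_H^*\in B_H)\ge1/(2m)$. The search costs $\lesssim Y\sum_{u\ge0}(u+1)\rho^{\eta u}\lesssim Y$ evaluations.

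\medskip\noindent\emph{The output.}
A \emph{trial} has three parts: one such search, Median Elimination on $B_H$ with accuracy $\rho^H$ and failure probability $1/2$, and $\lceil L^2\rho^{-2H}\rceil$ new evaluations of the winner. By \eqref{eq:room}, a trial costs $O(Y)$, with a constant independent of $c_1$. Each player makes $J$ independent trials, which take at most $n/2$ steps when $c_1$ is large. The players broadcast the winners and their new means, and output the winner with the largest mean.

With probability at least $1/(4m)$, a trial has a winner of value at least $f^*-\varepsilon_H-\rho^H$. All $mJ$ trials fail to do so with probability at most $e^{-J/4}\le\delta/4$. All new means have error at most $\rho^H$, except with probability $2mJe^{-2L^2}\le\delta/4$. So with probability at least $1-\delta$,
\[ R_n\le\varepsilon_H+3\rho^H\lesssim(J/(mn))^{1/(d+2)}. \qedhere\]
\end{proof}

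\subsection{Proof of Theorem \ref{thm:gen}}
\begin{proof}
Let $\Lambda=\lceil\log(1/\delta)\rceil$. For a large constant $c_3$, let $H$ be the largest integer with
\[ V:=\Lambda\rho^{-(d+2)H}\le mn/c_3. \]
If $H<0$, the claim follows from $R_n\le1$. Otherwise we find a point of loss $O(\rho^H)$ in three stages.

The first two stages consist of \emph{jumps}. A jump from depth $H-u'$ to depth $h=H-u$, where $u'>u$, starts from at most $2K_{H-u'}$ nodes. It evaluates each of their descendants of depth $h$ exactly $\lceil\varepsilon_h^{-2}(\Lambda+u')\rceil$ times, and keeps the best $2K_h$.

By \eqref{eq:rank}, a jump loses the optimal node only if its estimate is inaccurate, or if at least $K_h$ estimates are. At most $2^{u'+1}K_h$ nodes are evaluated. So the probability of this is at most
\[ (1+2^{u'+1})\cdot2e^{-8(\Lambda+u')}\le\delta2^{-u'-1}. \]
Different jumps have different values $u'\ge1$, so the total failure probability is at most $\delta/2$. The number of evaluations in a jump is
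\begin{equation}\label{eq:jump}
\lesssim\rho^{-d(H-u')}\,\rho^{-D(u'-u)}\,\rho^{-2(H-u)}\Lambda u'=Vu'\rho^{(D+2)(u-\lambda u')}.
\end{equation}

Fix an integer $\kappa\ge1$ with $\rho^{(d+2)\kappa}\le\lambda/2$, and let $u_j=\lfloor\lambda^{-j}\rfloor-1+\kappa j$. This sequence increases strictly from $u_0=0$. Let $J$ be the least index with $\rho^{u_J}\le1/m$. Then $J\le\log\log(m+2)/\log(1/\lambda)+O(1)$.

\medskip\noindent\emph{Stage 1.}
One player jumps one level at a time from the root to depth $\max\{H-u_J,0\}$, and broadcasts the result. We have $(D+2)(1-\lambda)=d+2$. By \eqref{eq:jump}, the time needed is
\[ \lesssim V\sum_{u\ge u_J}(u+1)\rho^{(d+2)u}\lesssim V\rho^{u_J}\le V/m. \]

\medskip\noindent\emph{Stage 2.}
For $j=J,\dots,1$ with $u_{j-1}<H$, the players share the jump from $u'=\min\{u_j,H\}$ to $u=u_{j-1}$, and then communicate. We have $u_{j-1}-\lambda u_j\ge\kappa(1-\lambda)j-O(1)$ and $u_j\lesssim\lambda^{-j}$. So \eqref{eq:jump} is $O(V2^{-j})$, and this stage makes $O(V)$ evaluations in all.

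\medskip\noindent\emph{Stage 3.}
At most $2K_H$ candidates remain, and $v_H^*$ is among them. If there are more than $m$, divide them evenly among the players. Each player runs Median Elimination with accuracy $\rho^H$ and failure probability $\delta/4$, in time $O(V/m)$, and broadcasts its winner. Only the run that contains $v_H^*$ has to succeed. We are left with $y\le\min\{m,2K_H\}$ candidates.

Let $z_1=1$, $z_{j+1}=2^{z_j}$ and $y_j=\lceil y/z_j^2\rceil$. While $y_j>1$, the players share $\lceil2\cdot4^j\rho^{-2H}(\Lambda+z_j)\rceil$ evaluations of each of the $y_j$ candidates, communicate, and keep the best $y_{j+1}$. One candidate remains after at most $\log^*m+O(1)$ rounds, and it is the output. The number of evaluations is $\lesssim y\rho^{-2H}\Lambda\sum_j4^j/z_j\lesssim V$.

Suppose the best value among the candidates falls by more than $2^{1-j}\rho^H$ in step $j$. Then either the estimate of the best candidate, or the estimates of all $y_{j+1}$ survivors, err by more than $2^{-j}\rho^H$. By the inequalities of Hoeffding and Markov, and since $z_j\ge j$, this has probability at most
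\[ (1+y_j/y_{j+1})\cdot2e^{-4(\Lambda+z_j)}\le4^{z_j+1}e^{-4(\Lambda+z_j)}\le\delta2^{-j-2}. \]
Altogether, $R_n\le\varepsilon_H+3\rho^H$ with probability at least $1-\delta$, which is \eqref{eq:new}.

The number of rounds is $q\le J+\log^*m+O(1)$. Sharing the work of a phase loses at most one time step to rounding. The total time is thus $O(V/m)+q$, which is at most $n/2+q$ for $c_3$ large. This is at most $n$ unless $n<2q$. In that case $n\ge\log m$ forces $m$ and $n$ to be bounded, and the claim follows from $R_n\le1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:thr} and Theorems~\ref{thm:const} and~\ref{thm:gen}. Conversely, suppose $q'$ rounds guarantee loss $n^{-e^*}(\log n)^{O(1)}$ with probability $1/2$. Theorem~\ref{thm:low} gives
\[ e^*-e_{q'}=O(\log\log n/\log n). \]
If $\alpha>\alpha_{q-1}$ and $1\le q'\le q-1$, the left side is a positive constant, which is impossible for large $n$. If $\alpha>d/2$, Lemma~\ref{lem:thr} gives $\lambda^{q'}=O(\log\log n/\log n)$. Hence
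\[ q'\ge\frac{\log\log m-\log\log\log m-O(1)}{\log(1/\lambda)}. \qedhere\]
\end{proof}

\end{document}
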